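# On the convergence factor of the Euler preconditioned SHSS method with self-generated angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euler preconditioned single-step HSS (EP-SHSS) method for $(W+\mathrm iT)x=b$ depends on an angle whose recommended value requires two extreme generalized eigenvalues. We let the iteration supply its own angles: after each sweep of $m$ steps, the next $m$ angles are the Ritz phases on the span of the last $m$ corrections. Suppose that $W,T$ are real symmetric positive semi-definite and that the numerical range of $W+\mathrm iT$ lies in a sector of aperture $\omega<\pi/2$. Let $Z_m$ be the Zolotarev number, the best factor per sweep that a fixed cycle of $m$ angles can guarantee when the sector is known. For the unshifted iteration, we prove that the worst-case asymptotic factor with self-generated angles lies between $Z_m$ and $\min\{\tan^m(\omega/2),\frac43Z_m\}$. It equals $Z_m$ if $m=1$ or $mZ_m\le\frac1{10}$. Every factor above our upper bound holds with a constant independent of the dimension, also for sufficiently small shifts and inner errors, and for consistent singular systems.

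**Mathematics Subject Classification.** 65F10, 65F15, 30C85, 41A20.

**Keywords and phrases.** Complex symmetric linear systems, EP-SHSS method, Ritz values, Zolotarev numbers, semi-convergence.

## 1. Introduction

Consider the linear system

$$Ax\equiv(W+\mathrm iT)x=b,\tag{1.1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric positive semi-definite. Such systems arise in structural dynamics and from damped Helmholtz equations [2]. Write $e^{-\mathrm i\theta}A=H_\theta+\mathrm iS_\theta$, with

$$H_\theta=\cos(\theta)W+\sin(\theta)T,\qquad S_\theta=\cos(\theta)T-\sin(\theta)W.$$

Li and Ma [13] applied the single-step HSS method [14] to the rotated system and obtained the EP-SHSS iteration

$$(\alpha I+H_\theta)x^{(k+1)}=(\alpha I-\mathrm iS_\theta)x^{(k)}+e^{-\mathrm i\theta}b.\tag{1.2}$$

The unshifted case $\alpha=0$ is the scale-splitting or Euler-extrapolated iteration [11, 12]. A cycle of two angles was studied in [16].

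Let $A$ be non-singular. Its *phases* are the numbers $\arctan\mu\in[0,\pi/2]$, where $\mu\in[0,\infty]$ runs over the eigenvalues of $Tx=\mu Wx$. Denote the extreme phases by $\phi_-$ and $\phi_+$, and call $\phi_+-\phi_-$ the *aperture*. The quasi-optimal angle of [13] is $\theta^*=(\phi_-+\phi_+)/2$. For aperture $\omega$ and $\alpha=0$, it gives the convergence factor $\tan(\omega/2)$. More generally, the best factor that a fixed cycle of $m$ angles can guarantee from a knowledge of $\phi_\pm$ is the Zolotarev number

$$Z_m=\min_{|\theta_1|,\dots,|\theta_m|\le\omega/2}\ \max_{|\phi|\le\omega/2}\ \prod_{j=1}^m|\tan(\phi-\theta_j)|.\tag{1.3}$$

Theorem 3.2 of [13] suggests a way to dispense with $\phi_\pm$. It expresses the optimal shift and convergence factor through Rayleigh quotients of a vector $x$, and both vanish when $\theta=\arg(x^*Ax)$. This leads to our question: *if the angles are read from the iteration's own corrections, how much is lost against the best angles chosen in advance?* Even convergence is not evident, because for $\omega>\pi/4$ a step with such an angle can increase the error.

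The closest results concern gradient methods for positive definite systems. The Barzilai–Borwein method [3] takes its step length from a delayed Rayleigh quotient. It converges R-linearly [7], and Yang and Yuan [18] recently determined its sharp worst-case asymptotic rate. Fletcher [9] replaced the quotient by $m$ Ritz values, and Curtis and Guo [6] proved R-linear convergence of that method. Benner, Kürschner and Saak [5] generate ADI shifts from Ritz values in the same spirit. A different strategy is to estimate the ends of the spectrum and then use a prescribed distribution of parameters [15].

We borrow the sweep structure of [5, 9]. We know of no sharp convergence factor for such delayed Ritz rules with $m\ge2$. For $0<\omega<\pi/2$, put

$$\zeta_m=\begin{cases}Z_m,&\text{if } m=1\text{ or }mZ_m\le\frac1{10},\\[2pt] \min\{\tan^m(\omega/2),\frac43Z_m\},&\text{otherwise.}\end{cases}\tag{1.4}$$

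We prove that, for $\alpha=0$ and aperture at most $\omega$, the worst-case asymptotic factor per sweep lies in $[Z_m,\zeta_m]$. It is therefore exactly $Z_m$ for all $m$ when $\omega\le\pi/6$, and for $m=1$ and all sufficiently large $m$ when $\omega<\pi/2$. The case $m=1$ is a rational analogue of [18]. For $m\ge2$ the main new tool is an alternation theorem for zeros of fractional multiplicity (Theorem 3.1).

Section 2 describes the method. Sections 3 and 4 treat non-singular and singular systems, including small shifts and inexact inner solves. Section 5 evaluates the bounds on two model problems, and Section 6 concludes.

## 2. The EP-SHSS method with Ritz angles and its implementation

Until Section 4, $A$ is non-singular, so $W+T$ is positive definite. If $V$ has full column rank, the *Ritz phases* of $A$ on $\operatorname{range}(V)$ are the roots $\theta\in[0,\pi/2]$ of $\det(V^*S_\theta V)=0$, counted with multiplicity. They lie in $[\phi_-,\phi_+]$.

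**Algorithm 2.1.** Choose $m\ge1$, $\alpha\ge0$, $x^{(0)}\in\mathbb C^n$ and angles $\theta_1,\dots,\theta_m\in[\phi_-,\phi_+]$. For $k=0,1,\dots$, while the residual is nonzero, perform the following sweep.

1. Put $y_0=x^{(k)}$. For $j=1,\dots,m$, compute
$$(\alpha I+H_{\theta_j})d_j=e^{-\mathrm i\theta_j}(b-Ay_{j-1}),\qquad y_j=y_{j-1}+d_j.\tag{2.1}$$
2. Put $x^{(k+1)}=y_m$.
3. Replace the angles by the Ritz phases on $\operatorname{span}\{d_1,\dots,d_m\}$, in any order. If there are fewer than $m$, repeat one of them.

**Remark 2.1.** Each step (2.1) is a step of (1.2). No spectral information is needed to start, since all initial angles may be taken as $\arg(r^*Ar)$, with $r$ the initial residual. The vectors $Ad_j$ are differences of residuals, so step 3 needs no further product with $A$. For $m=1$, the new angle is $\arg(d_1^*Ad_1)$.

**Remark 2.2.** The aperture is less than $\pi/2$ exactly when $W$ or $T$ is positive definite. This restriction cannot be dropped for $\alpha=0$. If both matrices are singular, a step with $0<\theta<\pi/2$ multiplies the moduli of the error components with phases $0$ and $\pi/2$ by $\tan\theta$ and $\cot\theta$. Their product is then constant, whatever angles are used.

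From now on, fix $\omega\in(0,\pi/2)$, assume that the aperture is at most $\omega$, and put

$$\tau=\tan(\omega/2),\qquad \mathcal I=[-\tau,\tau],\qquad H=H_{\theta^*},\qquad B=H^{-1/2}S_{\theta^*}H^{-1/2}.$$

These quantities are used only in the analysis. The matrix $B$ is symmetric with spectrum in $\mathcal I$. For $t=\tan(\theta-\theta^*)$ we have

$$H_\theta=\cos(\theta-\theta^*)H^{1/2}(I+tB)H^{1/2},\qquad S_\theta=\cos(\theta-\theta^*)H^{1/2}(B-tI)H^{1/2}.$$

In the variable $t$, the new angles are therefore the ordinary Ritz values of $B$ on the span of the vectors $\hat d_j=H^{1/2}d_j$. Define

$$r_t(\lambda)=\frac{\lambda-t}{1+t\lambda},\qquad R_{\mathbf t}=\prod_{j=1}^m r_{t_j}\quad(\mathbf t\in\mathcal I^m).$$

Then $Z_m=\min_{\mathbf t}\max_{\mathcal I}|R_{\mathbf t}|$. Let $x_*=A^{-1}b$. An exact unshifted step acts on the scaled error $e=H^{1/2}(x_*-y)$ by

$$\hat d=(1-\mathrm it)(I+tB)^{-1}(I+\mathrm iB)e,\qquad e-\hat d=-\mathrm i\,r_t(B)e.\tag{2.2}$$

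For $0\le\delta\le\frac12$, call a run of the algorithm *$\delta$-accurate* if $\alpha\le\delta\lambda_{\min}(H)$ and every $d_j$ has relative error at most $\delta$ in the norm induced by $\alpha I+H_{\theta_j}$. Since $(1-\tau^2)I\le I+tB\le2I$, both identities (2.2) then hold up to $O(\delta)\|e\|$. Throughout, constants in $O(\cdot)$ depend only on $m$ and $\omega$.

Writing $e_k=H^{1/2}(x_*-x^{(k)})$, and $\mathbf t_k$ for the parameters of sweep $k$, we obtain

$$e_{k+1}=(-\mathrm i)^mR_{\mathbf t_k}(B)e_k+O(\delta)\|e_k\|.\tag{2.3}$$

## 3. Convergence properties for the non-singular case

We say that a set $E\subset\mathcal I$ *separates* $\mathbf t$ if, after ordering the $t_j$, there are points $\lambda_i\in E$ with

$$\lambda_0<t_1<\lambda_1<\dots<t_m<\lambda_m.$$

Ritz values are separated by the part of the spectrum that carries the error. The separating points change from sweep to sweep, so we need an alternation theorem that survives averaging. We begin with three lemmas of classical type; see [4] for Zolotarev numbers and [8] for maps onto slit domains.

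**Lemma 3.1.** *(a) If $\{\lambda_0,\dots,\lambda_m\}$ separates $\mathbf t$, then $\min_i|R_{\mathbf t}(\lambda_i)|\le\max_i|R_{\mathbf t'}(\lambda_i)|$ for every $\mathbf t'\in\mathcal I^m$.*

*(b) There is a $\mathbf t^*$, separated by points $-\tau=\lambda_0^*<\dots<\lambda_m^*=\tau$, such that $|R_{\mathbf t^*}(\lambda_i^*)|=\max_{\mathcal I}|R_{\mathbf t^*}|=Z_m$ for all $i$.*

*Proof.* (a) Otherwise $R_{\mathbf t}-R_{\mathbf t'}$ alternates in sign, so the two functions agree at $m$ points of $\mathcal I$. Since $r_t(-1/\lambda)=-1/r_t(\lambda)$, they agree at $m$ further points of the extended real line. They also agree at $\pm\mathrm i$. Two distinct rational functions of degree $m$ cannot agree at $2m+2$ points of the sphere.

(b) Parametrize ordered tuples $\mathbf t$ by the lengths of the $m+1$ intervals into which they cut $\mathcal I$. These lengths range over a simplex. Let $C_i$ be the closed set of tuples for which $\max_{\mathcal I}|R_{\mathbf t}|$ is attained on the $i$th interval. Every tuple belongs to some $C_i$ whose interval has positive length. By the Knaster–Kuratowski–Mazurkiewicz lemma, the $C_i$ have a common point $\mathbf t^*$. On the two outer intervals, $|R_{\mathbf t^*}|$ is largest at $\pm\tau$. By (a), the common maximum is $Z_m$. ∎

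**Lemma 3.2.** *There is a number $\mathcal D>0$, depending only on $\tau$, with the following property. Let $-\tau=t_0<t_1<\dots<t_N<t_{N+1}=\tau$, and let $\nu_1,\dots,\nu_N>0$ have sum $m$. For $0\le j\le N$, put*

$$s_j=\sum_{l=1}^j\nu_l,\qquad \xi_j=\max_{[t_j,t_{j+1}]}\sum_{l=1}^N\nu_l\log|r_{t_l}|,\qquad \Gamma_j=\{\xi+\mathrm i\pi s_j:\xi\le\xi_j\}.$$

*Then there is a continuous function $u$ on the strip $0\le\operatorname{Im}w\le\pi m$ such that*

$$|u|\le1,\qquad u(\mathrm i\pi m-w)=-u(w),\qquad u=-1\ \text{on each }\Gamma_j,\qquad \int_{\operatorname{Re}w<0}|\nabla u|^2=\mathcal D.$$

*Away from the rays $\Gamma_j$ and $\mathrm i\pi m-\Gamma_j$, the function $u$ is harmonic and has zero normal derivative on the sides of the strip.*

*Proof.* On the lower half-plane, define $f=\sum_l\nu_l\log(-r_{t_l})$ with principal logarithms. Its values lie in the strip, and $f(-1/z)=\mathrm i\pi m-f(z)$.

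On the extended real line, $\operatorname{Re}f$ tends to $-\infty$ at the points $t_l$ and to $+\infty$ at the points $-1/t_l$, for $1\le l\le N$. Between these points $\operatorname{Im}f$ is constant, and it equals $\pi s_j$ on $(t_j,t_{j+1})$. The differential $df$ has $2N$ simple poles, hence $2N-2$ zeros. These are accounted for by the extrema of $\operatorname{Re}f$ between consecutive singularities of the same sign.

The boundary image thus runs once along each side of the strip, and out and back along each interior ray. By the argument principle, $f$ is the Schwarz–Christoffel map onto the strip slit along these rays. It sends $\mathcal I$ to $\bigcup_j\Gamma_j$, and $\mathcal I'=\{-1/\lambda:\lambda\in\mathcal I\}$ to the reflected rays.

Map the lower half-plane conformally onto a rectangle so that $\mathcal I$ and $\mathcal I'$ become its vertical sides, with abscissae $-1$ and $1$. Let $u_0$ be the real part of this map and $2\mathcal D$ its Dirichlet integral. Uniqueness gives $u_0(-1/z)=-u_0(z)$. The function $u=u_0\circ f^{-1}$ has equal values on the two sides of each slit, so it extends continuously to the strip. The remaining assertions follow from conformal invariance and symmetry. ∎

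Put $\rho=e^{-\pi/\mathcal D}$ and $Q=(-\infty,0)\times(0,\pi)$. For a vector field $\mathbf v=(v_1,v_2)$ on $Q$, write

$$h(\eta)=v_1(0,\eta),\qquad J=\int_0^\pi h,\qquad \mathcal E=\int_Q|\mathbf v|^2,\qquad \mathcal E_2=\int_Qv_2^2.$$

**Lemma 3.3.** *Let $L=\log(1/Z_m)$ and $\kappa=Z_m^2$. Define $F$ by $F(0)=0$ and*

$$F'(w)=(1-\kappa e^{2w})^{-1/2}(1-\kappa e^{-2w})^{-1/2},$$

*using principal roots. Put $P=-F(-L)$ and $\mathbf v=\nabla\operatorname{Re}F$. Then*

$$\mathcal E=PJ,\qquad \mathcal D=\frac{mJ}{P},\qquad P\le\frac{\log(2/Z_m)}{\sqrt{1-\kappa}},\qquad \mathcal E_2\ge\frac\pi4,\qquad |h'|\le\frac{2\kappa}{(1-\kappa)^3}.\tag{3.1}$$

*Moreover, $\rho^{4m}$ is the nome of the elliptic modulus $Z_m^2$, and*

$$Z_m\le2\rho^m,\qquad\qquad Z_m\ge1.9\,\rho^m\quad\text{if }Z_m<\tfrac34.\tag{3.2}$$

*Proof.* Write $w=\xi+\mathrm i\eta$. On the lines $\eta\in\pi\mathbb Z$, the derivative $F'$ is real for $|\xi|<L$ and imaginary for $|\xi|>L$. It is real on $\xi=0$. Hence $\operatorname{Re}F/P$ is the bounded solution of the mixed boundary value problem of Lemma 3.2 for $\mathbf t^*$ with unit masses, and so it equals $u$. Green's formula gives $\mathcal E=PJ$, and then $\mathcal D=m\mathcal E/P^2=mJ/P$.

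The bound for $P$ follows from $\int_0^L(1-e^{-2y})^{-1/2}dy=\operatorname{arccosh}e^L$. For $\xi<-L$, expansion in powers of $e^{w+L}$ gives

$$v_2=\pm\sum_{l\ge0}c_le^{(2l+1)(\xi+L)}\cos((2l+1)\eta),\qquad c_0=1.$$

The terms are orthogonal on $(0,\pi)$, and the first contributes $\pi/4$ to $\mathcal E_2$. Differentiating $h(\eta)=(1+\kappa^2-2\kappa\cos2\eta)^{-1/2}$ completes (3.1).

In terms of complete elliptic integrals, $J=2K(\kappa)$ and $P=K'(\kappa)/2$. Thus $\rho^{4m}=e^{-\pi K'(\kappa)/K(\kappa)}$. Jacobi's product for the modulus [17, Chapter XXI] reads

$$Z_m=2\rho^m\prod_{l\ge1}\left(\frac{1+\rho^{8ml}}{1+\rho^{4m(2l-1)}}\right)^2,$$

so $2\rho^m(1+\rho^{4m})^{-2}\le Z_m\le2\rho^m$. The modulus increases with the nome, and the lower bound exceeds $3/4$ at $\rho^m=0.4$. Hence $Z_m<3/4$ implies $\rho^m<0.4$, which gives (3.2). ∎

We can now extend Lemma 3.1(a) to zeros of fractional multiplicity. The proof uses Thomson's principle, a form of the length–area method [1].

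**Theorem 3.1.** *Let $\lambda_0<\dots<\lambda_N$ lie in $\mathcal I$. Let $\nu$ be a positive measure of mass $m$ carried by the intervals $(\lambda_{j-1},\lambda_j)$, and suppose that each of them has mass $\nu_j\in(0,1]$. Then $U(\lambda)=\int\log|r_t(\lambda)|\,d\nu(t)$ satisfies*

$$\min_iU(\lambda_i)\le\log\zeta_m.$$

*Proof.* *Step 1: reduction to atoms.* We have

$$\log|r_{\tanh y}(\tanh x)|=\log|\sinh(x-y)|-\log\cosh(x+y),$$

which is concave in $y$ on each side of $x$. By Jensen's inequality, the mass in each interval can be moved to a single point $t_j$ of that interval without decreasing any $U(\lambda_i)$. We assume this has been done.

For $\lambda_0<t<\lambda_N$,

$$|r_t(\lambda_0)r_t(\lambda_N)|\le\frac{\tau^2-t^2}{1-\tau^2t^2}\le\tau^2.$$

Therefore $\min_iU(\lambda_i)\le m\log\tau<0$. Since $Z_1=\tau$ by Lemma 3.1(a), this settles $m=1$.

*Step 2: an energy inequality.* Suppose that $L>0$ and $U(\lambda_i)\ge-L$ for all $i$. The function $u$ of Lemma 3.2 then equals $-1$ on the rays $\{\xi\le-L,\ \eta=\pi s_j\}$.

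We shall use two fields $\mathbf v$ on $Q$. Both are divergence-free and square integrable, decay exponentially as $\xi\to-\infty$, and are tangent to the horizontal sides for $-L<\xi<0$. For both, $h$ is even and $\pi$-periodic. Put $u_j(\xi,\eta)=u(\xi,\pi s_{j-1}+\nu_j\eta)$. The divergence theorem applied to $(1+u_j)\mathbf v$ gives

$$\int_0^\pi(1+u_j(0,\eta))h(\eta)\,d\eta=\int_Q\nabla u_j\cdot\mathbf v.$$

The inverse square root singularities of the field in Lemma 3.3 contribute no boundary term.

Let $Q_j=(-\infty,0)\times(\pi s_{j-1},\pi s_j)$. After multiplication by $\nu_j$, the right side is at most

$$\|\nabla u\|_{L^2(Q_j)}\big(\nu_j(\mathcal E-\mathcal E_2)+\nu_j^3\mathcal E_2\big)^{1/2}.$$

Define $\psi(s)=(s-s_{j-1})/\nu_j$ on $(s_{j-1},s_j)$. By symmetry, $\int_0^mu(0,\pi s)h(\pi s)\,ds=0$. Summing over $j$ and using the Cauchy–Schwarz inequality, we obtain

$$mJ+\Delta\le\big(\mathcal D\,(m\mathcal E-G\mathcal E_2)\big)^{1/2},\tag{3.3}$$

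where

$$G=\sum_j\nu_j(1-\nu_j^2)\ge0,\qquad \Delta=\pi\int_0^mu(0,\pi s)\big[h(\pi\psi(s))-h(\pi s)\big]ds.$$

*Step 3: the bound $\frac43Z_m$.* Take $L=-\min_iU(\lambda_i)$ and

$$\mathbf v=(1,0)\quad(\xi>-L),\qquad \mathbf v=e^{\xi+L}\big(1,\tfrac\pi2-\eta\big)\quad(\xi<-L).$$

Then $J=\pi$, $\Delta=0$, and $\mathcal E=\pi(L+\frac12+\frac{\pi^2}{24})<\pi(L+\log\frac52)$. Inequality (3.3) gives $e^{-L}\le\frac52\rho^m$. If $Z_m<3/4$, this is at most $\frac43Z_m$ by (3.2). Otherwise $e^{-L}<1\le\frac43Z_m$.

*Step 4: the exact bound.* Let $m\ge2$ and $mZ_m\le\frac1{10}$, and suppose that $U(\lambda_i)>\log Z_m$ for all $i$. By Lemma 3.1, not all $\nu_j$ equal $1$. Hence

$$d:=\sum_j\min\{\nu_j,1-\nu_j\}>0,\qquad G\ge\tfrac34d.$$

Take $L$ and $\mathbf v$ from Lemma 3.3. Since $m\mathcal D\mathcal E=(mJ)^2$, inequality (3.3) and $\sqrt{1-y}\le1-y/2$ give

$$|\Delta|\ge\frac{G\mathcal E_2}{2P}\ge\frac{3\pi d\sqrt{1-\kappa}}{32\log(2/Z_m)}.\tag{3.4}$$

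For an upper bound, round $\nu_j$ to $n_j=1$ if $\nu_j>\frac12$, and to $n_j=0$ otherwise. Let $\epsilon(s)$ be the piecewise linear function with $\epsilon(s_j)=\sum_{l\le j}(\nu_l-n_l)$. It has total variation $d$ and integer values at both ends, so it stays within $d/2$ of $\mathbb Z$.

On intervals with $n_j=1$ we have $s-\psi(s)\equiv\epsilon(s)\pmod1$. The other intervals have total length at most $d$. Thus

$$\int_0^m\operatorname{dist}(s-\psi(s),\mathbb Z)\,ds\le\frac{(m+1)d}2.$$

Together with $|u|\le1$ and (3.1), this yields $|\Delta|\le\pi^2\kappa(m+1)d/(1-\kappa)^3$. Comparison with (3.4) gives

$$\frac{(m+1)Z_m^2\log(2/Z_m)}{(1-Z_m^2)^{7/2}}\ge\frac3{32\pi}>0.029.$$

The left side increases with $Z_m$. For $Z_m\le1/(10m)$ and $m\ge2$, it is at most

$$\frac{3\log40}{400}\Big(1-\frac1{400}\Big)^{-7/2}<0.028.$$

This contradiction completes the proof. ∎

The next three lemmas transfer Theorem 3.1 to the iteration. For $0<\sigma\le1$, define

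$$g_{\mathbf t}(\lambda)=\sum_{j=1}^m\log\big(|r_{t_j}(\lambda)|+\sigma\big),\qquad M=(1+\tan\omega)^m.$$

Then $\sigma^m\le e^{g_{\mathbf t}}\le M$ on $\mathcal I$.

**Lemma 3.4.** *For every $q_0>\zeta_m$ there is a $\sigma\in(0,1]$ with the following property. Every non-empty finite set $E\subset\mathcal I$ carries a probability vector $p_E$ with positive entries such that*

$$\sum_{\lambda\in E}p_E(\lambda)g_{\mathbf t}(\lambda)\le\log q_0\qquad\text{whenever }E\text{ separates }\mathbf t.$$

*Proof.* Fix $q'\in(\zeta_m,q_0)$. We claim that for some $\sigma$ and all $E$, every convex combination of functions $g_{\mathbf t}$ with $\mathbf t$ separated by $E$ has minimum at most $\log q'$ on $E$. The minimax theorem then supplies a probability vector with bound $\log q'$. Since the $g_{\mathbf t}$ are uniformly bounded, a small perturbation makes its entries positive.

Suppose the claim fails for a sequence $\sigma_l\to0$, with sets $E_l$. Let $\nu^{(l)}$ be the corresponding convex combination of the counting measures of the tuples. It has mass $m$, is carried by the convex hull of $E_l$, and gives mass at most $1$ to each interval disjoint from $E_l$.

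Pass to a subsequence such that $\nu^{(l)}\to\nu$ weakly and $E_l\to E$ in the Hausdorff metric. Then $\nu$ is carried by the convex hull of $E$ and gives mass at most $1$ to each gap of $E$. For fixed $\sigma$, continuity and monotonicity in $\sigma$ give

$$\int\log(|r_t(\lambda)|+\sigma)\,d\nu(t)\ge\log q'\qquad(\lambda\in E).$$

Letting $\sigma\downarrow0$, we find that the potential $U$ of $\nu$ is at least $\log q'$ on $E$. In particular, $\nu$ has no atom in $E$.

The distribution function of $\nu$ therefore maps $E$ onto a compact subset of $[0,m]$ that contains $0$ and $m$ and has no gap longer than $1$. This subset contains a finite increasing chain from $0$ to $m$ with steps at most $1$: take the longest admissible step each time, and note that two successive steps advance by more than $1$. Preimages of the chain in $E$ contradict Theorem 3.1. ∎

**Lemma 3.5.** *For every $\beta\in(0,1)$ there are $\gamma,\delta\in(0,\frac12)$, depending only on $\beta,m,\omega$, such that the following holds at each index $k$ of a $\delta$-accurate run. Let $t_1'\le\dots\le t_m'$ be the entries of $\mathbf t_{k+1}$, and put $t_0'=-\infty$, $t_{m+1}'=+\infty$. Then at least one of these statements is true:*

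1. *$\|e_{k+2}\|\le\beta\|e_k\|$.*
2. *For each $j=0,\dots,m$, the spectral component of $e_k$ with respect to $B$ in $[t_j'+\gamma,t_{j+1}'-\gamma]$ has norm at least $\gamma\|e_k\|$.*

*Proof.* Normalize $\|e_k\|=1$, write $\mathbf t_k=(t_1,\dots,t_m)$, and put $z=(I+\mathrm iB)\prod_l(I+t_lB)^{-1}e_k$. By (2.2),

$$\hat d_j=(1-\mathrm it_j)(-\mathrm i)^{j-1}\varphi_j(B)z+O(\delta),\qquad \varphi_j(\lambda)=\prod_{l<j}(\lambda-t_l)\prod_{l>j}(1+t_l\lambda).$$

The $\varphi_j$ form a basis of the polynomials of degree less than $m$. To see this, evaluate a vanishing linear combination at $t_1$, divide by $\lambda-t_1$, and continue. By compactness of $\mathcal I^m$, the monomials have uniformly bounded coordinates in this basis. If $\Pi$ is the orthogonal projector onto $\operatorname{span}\{\hat d_j\}$, it follows that

$$(I-\Pi)B^lz=O(\delta)\qquad(0\le l<m).$$

Induction gives $(\Pi B\Pi)^l\Pi z=\Pi B^lz+O(\delta)$ for $l\le m$. The polynomial $\chi(\lambda)=\prod_j(\lambda-t_j')$ annihilates the compression of $B$ to this span. Hence $\Pi\chi(B)z=O(\delta)$, and the spectral measure $\mu$ of $z$ satisfies

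$$\int\chi(\lambda)\lambda^l\,d\mu=O(\delta)\qquad(0\le l<m).\tag{3.5}$$

Suppose statement 1 fails. For small $\delta$, equation (2.3) gives $\int\chi^2d\mu\ge c\beta^2$, with $c=c(m,\omega)>0$. Put

$$\ell_0=\lambda-t_1',\qquad \ell_j=(\lambda-t_j')(\lambda-t_{j+1}')\quad(0<j<m),\qquad \ell_m=t_m'-\lambda.$$

The polynomial $\chi^2/\ell_j$ is non-positive on $(t_j',t_{j+1}')$ and non-negative elsewhere. Its integral is $O(\delta)$ by (3.5), and $|\ell_j|\le4$ on $\mathcal I$. Therefore

$$2\int_{(t_j',t_{j+1}')}|\chi^2/\ell_j|\,d\mu\ge\tfrac14c\beta^2-O(\delta).$$

The integrand is $O(1)$ on $\mathcal I$, and it is $O(\gamma)$ within distance $\gamma$ of a zero of $\chi$. For small $\gamma$ and $\delta$, the interval in statement 2 thus has $\mu$-measure at least a fixed multiple of $\beta^2$. The spectral measures of $z$ and $e_k$ are uniformly comparable, so statement 2 follows after decreasing $\gamma$. ∎

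**Lemma 3.6.** *Let $X$ be a finite set, let each non-empty $E\subset X$ carry a positive probability vector $p_E$, and let $\gamma_0,q_0\in(0,1)$. There is a continuous, monotone, positively homogeneous function $\mathcal F$ on $[0,\infty)^X$, with $\mathcal F(w)\ge\max w$, such that*

$$\mathcal F(e^gw)\le q_0\mathcal F(w)$$

*whenever $e^g\le M$ and $\sum_Ep_Eg\le\log q_0$ for every $E$ containing*

$$S(w)=\{\lambda\in X:w(\lambda)\ge\gamma_0\max w\}.$$

*Products of vectors are taken entrywise.*

*Proof.* Let $p$ be the smallest entry of all the $p_E$. Define

$$\Lambda_1=1,\qquad c_l=\min\Big\{\gamma_0,\Big(\frac{q_0}{M\Lambda_l}\Big)^{1/p}\Big\},\qquad \Lambda_{l+1}=\frac{M\Lambda_l}{q_0c_l},$$

and put

$$\mathcal F_E(w)=\Lambda_{|E|}\prod_{\lambda\in E}w(\lambda)^{p_E(\lambda)},\qquad \mathcal F=\max_E\mathcal F_E.$$

Singletons give $\mathcal F(w)\ge\max w$. Normalize $\max w=1$ and fix $E$. If $E\supset S(w)$, or if $M\mathcal F_E(w)\le q_0$, then $\mathcal F_E(e^gw)\le q_0\mathcal F(w)$.

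In the remaining case $w(\lambda)^p>q_0/(M\Lambda_{|E|})$ on $E$. Adjoin one point of $S(w)\setminus E$ to obtain a set $E'$ on which $w\ge c_{|E|}$. Then

$$\mathcal F_E(e^gw)\le M\Lambda_{|E|}=q_0\Lambda_{|E|+1}c_{|E|}\le q_0\mathcal F_{E'}(w)\le q_0\mathcal F(w).\qquad∎$$

We now state the main result. Write $\|x\|_H=\|H^{1/2}x\|$.

**Theorem 3.2.** *Let $0<\omega<\pi/2$, $m\ge1$ and $\zeta_m<q<1$. There are $C,\delta>0$, depending only on $q,m,\omega$, with the following property. Assume that $A=W+\mathrm iT$ is non-singular, with $W,T$ real symmetric positive semi-definite and aperture at most $\omega$. Then every $\delta$-accurate run of Algorithm 2.1 satisfies*

$$\|x^{(k)}-x_*\|_H\le Cq^k\|x^{(0)}-x_*\|_H\qquad(k\ge0).\tag{3.6}$$

*Proof.* Choose $\zeta_m<q_0<q_1<q$. Then choose $\varepsilon,\beta\in(0,1)$ such that

$$q_1(2M/q_1)^\varepsilon\le q,\qquad 2M\beta^{\varepsilon/2}\le q.\tag{3.7}$$

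Take $\sigma$ from Lemma 3.4 and $\gamma,\delta$ from Lemma 3.5. We shall decrease $\delta$ below.

Partition $\mathcal I$ into finitely many intervals of length less than $\gamma$, on each of which every $r_t$, $t\in\mathcal I$, varies by at most $\sigma$. Let $X$ contain one point from each interval. For $\lambda\in X$, let $a_k(\lambda)$ be the norm of the spectral component of $e_k$ in the interval containing $\lambda$. Put

$$w_k=e^{g_{\mathbf t_k}}a_k.$$

The factor $e^{g_{\mathbf t_k}}$ accounts for the delay of one sweep in the Ritz values. We have

$$\sigma^m|X|^{-1/2}\|e_k\|\le\max w_k\le M\|e_k\|.\tag{3.8}$$

Equation (2.3) gives $a_{k+1}\le w_k+O(\delta)\|e_k\|$, and hence

$$w_{k+1}\le e^{g_{\mathbf t_{k+1}}}w_k+O(\delta)\|e_k\|.\tag{3.9}$$

Take $\mathcal F$ from Lemma 3.6, with the vectors $p_E$ of Lemma 3.4 and $\gamma_0=\sigma^m\gamma/(M|X|^{1/2})$.

Call an index $l$ *exceptional* if $\|e_{l+2}\|\le\beta\|e_l\|$. If $l$ is not exceptional, Lemma 3.5 shows that each of the $m+1$ open intervals determined by $\mathbf t_{l+1}$ contains a point $\lambda\in X$ with $a_l(\lambda)\ge\gamma|X|^{-1/2}\|e_l\|$. Thus $S(w_l)$ separates $\mathbf t_{l+1}$, and so does every set containing it. Consequently,

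$$\mathcal F(e^{g_{\mathbf t_{l+1}}}w_l)\le q_0\mathcal F(w_l).$$

For exceptional $l$, the same inequality holds with $M$ in place of $q_0$.

The function $\mathcal F$ is monotone, homogeneous and uniformly continuous on bounded sets. By (3.8) and (3.9), we may therefore decrease $\delta$ so that

$$\mathcal F(w_{l+1})\le\begin{cases}q_1\mathcal F(w_l),&l\text{ not exceptional},\\ 2M\mathcal F(w_l),&l\text{ exceptional}.\end{cases}$$

By (2.3), we may also assume $\|e_{l+1}\|\le2M\|e_l\|$ for all $l$.

Let $N$ be the number of exceptional indices in $\{0,\dots,k-2\}$. Since $\mathcal F(w_l)$ is comparable to $\|e_l\|$, we obtain

$$\|e_k\|\le Cq_1^k(2M/q_1)^N\|e_0\|.$$

At least $N/2$ exceptional indices have the same parity, so their pairs of sweeps do not overlap. This gives a second estimate,

$$\|e_k\|\le(2M)^k\beta^{N/2}\|e_0\|.$$

Use the first estimate if $N\le\varepsilon k$ and the second otherwise. By (3.7), both give (3.6). None of the choices made depends on $A$ or $n$. ∎

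The factor cannot be improved beyond $Z_m$. The construction follows the pattern of the orbits on $m+1$ eigenvalues known for the optimal $m$-step gradient method [10].

**Theorem 3.3.** *For every $0<\omega<\pi/2$ and $m\ge1$, there are a system (1.1) of order $m+1$ and aperture $\omega$, an initial vector and initial angles for which the exact unshifted algorithm satisfies*

$$\|x^{(k)}-x_*\|_H=Z_m^k\|x^{(0)}-x_*\|_H\ne0\qquad(k\ge0).$$

*Proof.* Take $\mathbf t^*$ and $\lambda_i^*$ from Lemma 3.1. Let $A$ be diagonal with entries $\exp(\mathrm i(\pi/4+\arctan\lambda_i^*))$, so that $B=\operatorname{diag}(\lambda_i^*)$. Start with $\mathbf t_0=\mathbf t^*$, and put $\chi(\lambda)=\prod_j(\lambda-t_j^*)$. Choose $e_0$ so that the vector $z$ in the proof of Lemma 3.5 satisfies

$$|z_i|^{-2}=\Big|\chi(\lambda_i^*)\prod_{l\ne i}(\lambda_i^*-\lambda_l^*)\Big|.$$

By interlacing, the expression inside the modulus has the same sign for all $i$. Hence $\sum_i|z_i|^2\chi(\lambda_i^*)\varphi(\lambda_i^*)$ is, up to sign, the divided difference of $\varphi$ of order $m$. It vanishes when $\deg\varphi<m$.

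The corrections span the $m$-dimensional Krylov space of $B$ and $z$, so the new Ritz values are again $\mathbf t^*$. Each component of the error has been multiplied by a number of modulus $Z_m$. The same argument therefore applies to every later sweep. ∎

Let $\varrho_m(\omega)$ be the infimum of the numbers $q$ for which (3.6) holds, with a single constant $C$, for all exact unshifted runs on all systems of aperture at most $\omega$.

**Corollary 3.1.** *For $0<\omega<\pi/2$,*

$$Z_m\le\varrho_m(\omega)\le\min\{\tan^m(\omega/2),\tfrac43Z_m\}.$$

*Equality $\varrho_m(\omega)=Z_m$ holds if $m=1$ or $mZ_m\le\frac1{10}$. In particular, it holds for all sufficiently large $m$, and for all $m$ if $\omega\le\pi/6$.*

*Proof.* Combine Theorems 3.2 and 3.3. By (3.2), $mZ_m\le2m\rho^m\to0$. If $\omega\le\pi/6$, then $\rho\le\tau/1.9<0.142$, so $2m\rho^m<0.1$ for all $m\ge2$. ∎

**Remark 3.1.** The factor per step, $\varrho_m^{1/m}$, tends to $\rho$ as $m\to\infty$. Since $Z_k^{1/k}\to\rho$, no prescribed sequence of angles guarantees a smaller factor. As $\epsilon=\pi/2-\omega\to0$, Lemma 3.3 gives

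$$\log(1/\rho)\sim\frac{\pi^2}{4\log(1/\epsilon)},\qquad\text{whereas}\qquad\log(1/\tau)\sim\epsilon.$$

With sufficiently long sweeps, the asymptotic number of steps per digit thus falls from order $1/\epsilon$ for the angle $\theta^*$ to order $\log(1/\epsilon)$.

**Remark 3.2.** These comparisons are among iterations of the form (1.2). Krylov acceleration with the fixed preconditioner $H$ has the smaller factor $\tan(\omega/4)$ per step. Also, each new angle changes the inner matrix. The matrices $H_\theta$, $\theta\in[\phi_-,\phi_+]$, are spectrally equivalent with constants depending only on $\omega$, so one Cholesky factorization can precondition all the inner solves.

## 4. Semi-convergence properties for the singular case

Now let $A\ne0$ be singular, and put $\mathcal N=\operatorname{null}(W)\cap\operatorname{null}(T)$. Then $\operatorname{null}(A)=\mathcal N$ and $\operatorname{range}(A)=\mathcal N^\perp$. Both subspaces are invariant under $W$ and $T$.

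Define the phases, the aperture, $\theta^*$ and $\lambda_{\min}(H)$ by restriction to $\mathcal N^\perp$. The aperture is less than $\pi/2$ exactly when one of $\operatorname{null}(W)$ and $\operatorname{null}(T)$ contains the other.

**Theorem 4.1.** *Let $\omega,m,q,C,\delta$ be as in Theorem 3.2. Assume that $A=W+\mathrm iT$ is singular, with $W,T$ real symmetric positive semi-definite and aperture at most $\omega$, and that $b\in\operatorname{range}(A)$. Then every $\delta$-accurate run of Algorithm 2.1 whose corrections lie in $\mathcal N^\perp$ converges to*

$$x_*=A^\dagger b+(I-A^\dagger A)x^{(0)}$$

*and satisfies (3.6). Here $A^\dagger$ is the Moore–Penrose inverse.*

*Proof.* The component of $x^{(k)}$ in $\mathcal N$ remains equal to $(I-A^\dagger A)x^{(0)}$. The residuals, corrections and Ritz phases are those of Algorithm 2.1 for the non-singular restriction of $A$ to $\mathcal N^\perp$. The restricted system has the solution $A^\dagger b$, and Theorem 3.2 applies to it. Finally, $\|\cdot\|_H$ is a norm on $\mathcal N^\perp$, which contains $x^{(k)}-x_*$. ∎

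**Remark 4.1.** The condition on the corrections is automatic for exact solves with $\alpha>0$, for minimum norm solves with $\alpha=0$, and for unpreconditioned inner CG iterations started from zero. Adding a zero block to the matrix of Theorem 3.3 shows that Corollary 3.1 also holds for singular systems.

## 5. Examples

The values in this section are evaluations of the proved bounds, not results of numerical runs. By Lemma 3.3, doubling $m$ squares the nome. Landen's transformation therefore gives

$$Z_1=\tau,\qquad Z_{2m}=\frac{Z_m^2}{1+\sqrt{1-Z_m^4}}.$$

Table 1 lists the worst-case factors per sweep. An interval is shown where Corollary 3.1 does not determine the exact value. The last column is the factor for eight unshifted steps with the fixed angle $\theta^*$.

**Table 1.** The factor $\varrho_m(\omega)$.

| $\omega$ | $m=1$ | $m=2$ | $m=4$ | $m=8$ | $\tau^8$ |
|---|---|---|---|---|---|
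| $\pi/6$ | 0.268 | 0.0359 | $6.46\times10^{-4}$ | $2.09\times10^{-7}$ | $2.66\times10^{-5}$ |
| $\pi/4$ | 0.414 | [0.086, 0.116] | $3.73\times10^{-3}$ | $6.97\times10^{-6}$ | $8.67\times10^{-4}$ |
| $\pi/3$ | 0.577 | [0.171, 0.229] | $1.47\times10^{-2}$ | $1.08\times10^{-4}$ | $1.23\times10^{-2}$ |
| $5\pi/12$ | 0.767 | [0.325, 0.435] | [0.053, 0.071] | $1.41\times10^{-3}$ | $1.20\times10^{-1}$ |

**Example 1** (Helmholtz-type equation, [13, Example 2]). Let $W=K+\sigma_1I$ and $T=\sigma_2I$, where $K$ is the discrete Dirichlet negative Laplacian and $\sigma_1,\sigma_2>0$. The aperture is less than $\arctan(\sigma_2/\sigma_1)$ on every mesh. If $\sigma_2\le\sigma_1$, the second row of Table 1 gives upper bounds. For instance, (3.6) holds with $m=4$ and $q=0.004$, with a constant independent of the mesh.

**Example 2** (Singular periodic problem, [13, Example 3]). Here $W$ and $T$ are Kronecker sums of circulant matrices with symbols

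$$2-2\cos\xi\qquad\text{and}\qquad s(2-2\cos\xi)(3+2\cos\xi),\quad s>0.$$

The null spaces coincide, and the generalized eigenvalues on their complement lie in $[s,5s]$. The aperture is therefore at most

$$\max_{s>0}\big(\arctan(5s)-\arctan s\big)=\arcsin\tfrac23.$$

For this value of $\omega$ we have $\tau=(3-\sqrt5)/2$ and $Z_4<2.7\times10^{-3}$, while $\tau^4\approx2.1\times10^{-2}$. Theorem 4.1 applies with $m=4$ and $q=2.7\times10^{-3}$, uniformly in the mesh and in $s$.

## 6. Conclusions

For aperture less than $\pi/2$, the unshifted EP-SHSS iteration can generate its own angles and converges from every initial vector. With sweeps of $m$ Ritz angles, its worst-case asymptotic factor is at most $4/3$ times the optimal Zolotarev factor. It equals that factor if $m=1$ or $mZ_m\le\frac1{10}$. The estimates are independent of the dimension and extend to sufficiently small shifts and inner errors, and to consistent singular systems.

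The constants $C$ and $\delta$ come from compactness arguments and are not explicit. We have not determined whether the factor equals $Z_m$ in the remaining cases, or whether the method converges for shifts of arbitrary size.

## References

[1] L.V. Ahlfors, *Conformal Invariants: Topics in Geometric Function Theory*. McGraw-Hill, New York (1973).

[2] Z.-Z. Bai, M. Benzi and F. Chen, Modified HSS iteration methods for a class of complex symmetric linear systems. *Computing* **87** (2010) 93–111.

[3] J. Barzilai and J.M. Borwein, Two-point step size gradient methods. *IMA J. Numer. Anal.* **8** (1988) 141–148.

[4] B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* **38** (2017) 1227–1248.

[5] P. Benner, P. Kürschner and J. Saak, Self-generating and efficient shift parameters in ADI methods for large Lyapunov and Sylvester equations. *Electron. Trans. Numer. Anal.* **43** (2014) 142–162.

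[6] F.E. Curtis and W. Guo, R-linear convergence of limited memory steepest descent. *IMA J. Numer. Anal.* **38** (2018) 720–742.

[7] Y.-H. Dai and L.-Z. Liao, R-linear convergence of the Barzilai and Borwein gradient method. *IMA J. Numer. Anal.* **22** (2002) 1–10.

[8] A. Eremenko and P. Yuditskii, Comb functions. *Contemp. Math.* **578** (2012) 99–118.

[9] R. Fletcher, A limited memory steepest descent method. *Math. Program.* **135** (2012) 413–436.

[10] G.E. Forsythe, On the asymptotic directions of the s-dimensional optimum gradient method. *Numer. Math.* **11** (1968) 57–76.

[11] D. Hezari, D.K. Salkuyeh and V. Edalatpour, A new iterative method for solving a class of complex symmetric system of linear equations. *Numer. Algor.* **73** (2016) 927–955.

[12] C.-L. Li and C.-F. Ma, On Euler-extrapolated Hermitian/skew-Hermitian splitting method for complex symmetric linear systems. *Appl. Math. Lett.* **86** (2018) 42–48.

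[13] C.-L. Li and C.-F. Ma, On Euler preconditioned SHSS iterative method for a class of complex symmetric linear systems. *ESAIM: M2AN* **53** (2019) 1607–1627.

[14] C.-X. Li and S.-L. Wu, A single-step HSS method for non-Hermitian positive definite linear systems. *Appl. Math. Lett.* **44** (2015) 26–29.

[15] L. Pronzato and A. Zhigljavsky, Gradient algorithms for quadratic optimization with fast convergence rates. *Comput. Optim. Appl.* **50** (2011) 597–617.

[16] D.K. Salkuyeh and T.S. Siahkolaei, Two-parameter TSCSP method for solving complex symmetric system of linear equations. *Calcolo* **55** (2018) 8.

[17] E.T. Whittaker and G.N. Watson, *A Course of Modern Analysis*, 4th edition. Cambridge University Press (1927).

[18] S. Yang and Y.-X. Yuan, The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. Preprint arXiv:2608.07839 (2026).
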